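# A short proof of FDP convergence for breakpoint based anomaly detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krönert, Hattab and Celisse state that the false discovery proportion (FDP) of their ideal breakpoint based anomaly detector converges almost surely to the marginal false discovery rate of one test window. This paper gives a short proof, built on a single correlation inequality, which also yields a rate. The statement needs one correction: with the update rules as printed, false breakpoints can prevent the FDP from converging. Once each status receives a confirming update, the theorem holds for any density of breakpoints and any breakpoint detector allowed by the original assumptions. Without that update, it holds when the reported breakpoints have density zero.

**MSC2020:** 62L10, 60F15. **Keywords:** Anomaly detection, Time series, Breakpoint detection, FDR.

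## 1. Introduction

An anomaly detector is useful only if few of its alarms are false. This is usually measured by the false discovery rate (FDR) [3]. Offline, the FDR can be controlled by applying the Benjamini-Hochberg (BH) procedure to empirical $p$-values [4, 5]. Online, some methods adjust the threshold according to past decisions [6] or to feedback on the labels [7]. Another approach applies a multiple testing procedure to a sliding window. It was introduced for stationary series in [2], and extended in [1] to series whose reference distribution changes at breakpoints. The resulting detector is called BKAD.

The main guarantee for BKAD is Theorem 1 of [1]: the FDP of the whole series tends to the marginal FDR (mFDR) of one window. Its proof follows each status through five cases, according to the true and false breakpoints nearby, and then invokes a strong law for mixing sequences [8]. No other proof of this theorem is known to the present author.

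The idea here is that the history of a status does not matter. The final status comes from some window, and its mean is the same for every window. Two distant statuses can be correlated only if fewer than $n$ normal points separate them, where $n$ is the size of the calibration set. A second moment bound follows at once.

This requires that the window is not selected by looking at the data. The rules printed in [1] allow such a selection, and **the theorem is false for these rules without a further condition**. It is therefore proved in corrected form.

**The paper makes three contributions:**

- The convergence theorem is proved, with a rate, for BKAD with one confirming update. The proof uses no case analysis and no ergodic or mixing theorem (Theorem 1).
- For the printed rules, the asymptotic error is bounded by a multiple of the density of reported breakpoints (Theorem 2).
- A counterexample shows that a correction is necessary (Proposition 2).

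Two ideas come from [1], which credits the first to [2]: writing the FDP as a ratio of averages, and using the symmetry of the threshold. The passage from second moments to almost sure convergence along the squares is Rajchman's [9]; see [10] for more general results. All these steps are proved below.

Section 2 describes the model and the detector. Section 3 states and discusses the results. The proofs are in Appendix A.

## 2. The model and the ideal detector

Throughout, $[a,b]$ denotes an interval of integers.

### 2.1. Modeling of the time series

The three definitions below are those of [1]. A few conditions used only in the proof of [1] are made explicit, and are listed in Section 3.3.

**Definition 1** (Uniform proportion of anomalies). The breakpoints $1=\tau_1<\tau_2<\cdots$ form a deterministic set $\tau$, finite or infinite. Segment $i$ is $[\tau_i,\tau_{i+1}-1]$, with $\tau_{i+1}=\infty$ for a last segment, and $i_u$ is the segment containing $u$. The pairs $(A_u,X_u)$ are independent, $A_u\sim\mathrm{Ber}(\pi)$ with $\pi<1$, and $X_u$ has law $\mathcal P_{A_u,i_u}$ given $A_u$. The point $u$ is *normal* if $A_u=0$.

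**Definition 2** (Breakpoint detector with delay $\lambda^*$). At time $t$, a set $\hat\tau(t)\subset[1,t]$ containing $1$ is computed from $X_1,\dots,X_t$. It satisfies
$$\hat\tau(t)\cap[1,t-\lambda^*]=\tau\cap[1,t-\lambda^*].\tag{Segmentation}$$
Its largest element is denoted $\hat b_t$.

**Definition 3** (Oracle score). There are real scores $s_u=\tilde a(X_u,i_u)$ such that the pairs $(A_u,s_u)$ are iid. Every segment has more than $\ell^*$ points. For all $v,e$ in segment $i$ with $e\ge\tau_i+\ell^*$, the nonconformity measure $\bar a$ satisfies
$$\bar a(X_v,\{X_{\tau_i},\dots,X_e\})=s_v.\tag{Score}$$

The law of $s_u$ given $A_u=0$ is denoted $Q_0$.

### 2.2. Description of the detector

Let $m=\max(\lambda^*,\ell^*)\ge1$ and $n\ge1$. At time $t$, a point $v$ of the $j$-th estimated segment has the score
$$s_{v,t}=\bar a\big(X_v,\{X_{\hat\tau_j(t)},\dots,X_{\min(\hat\tau_{j+1}(t)-1,\;t-m)}\}\big),\tag{2.1}$$
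where $\hat\tau_{j+1}(t)=\infty$ for the current segment.

A *test* uses a window of $m$ consecutive points and $n$ calibration scores. The $p$-value $p_v$ of a point in the window is the fraction of calibration scores strictly larger than its own. The point $u$ receives the status $\mathbb 1[p_u<\hat\varepsilon]$, where $\hat\varepsilon$ is a fixed symmetric function of the $p$-values in the window. The status is $0$ if the window or the calibration set cannot yet be filled.

In the *reference test*, the window consists of $m$ independent copies of $(A_1,s_1)$. It is calibrated on $n$ further independent draws from $Q_0$. If $R^\circ$ and $FP^\circ$ count its rejections and false positives, let
$$\rho=\frac{\mathbb E[R^\circ]}{m},\qquad q=mFDR_1^m=\frac{\mathbb E[FP^\circ]}{\mathbb E[R^\circ]}.$$
It is assumed that $\rho>0$, so that $q$ is defined.

**Definition 4** (Ideal BKAD [1]). At time $t$, the scores are given by (2.1). The calibration points are the last $n$ normal points of $[1,t-m]$. The statuses are updated as follows.

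- (a) The points of $[\max(t-m+1,\hat b_t),t]$ are tested in the window $[t-m+1,t]$.
- (b) If $t-\hat b_t\le m$, the points of $[\hat b_t-m,\hat b_t-1]$ are tested in that window.
- (c) The other statuses are kept.

In [1], rule (b) applies "if needed"; the condition above is the one used in its proof. Also, the window of (a) is printed there as $[t-m,t]$, with calibration before $t-m$, although the limit refers to $m$ points. This *long-window variant* is covered in Section 3.2.

**Definition 5** (Confirming update). At time $u+2m$, let $b$ be the first estimated breakpoint after $u$, or $\infty$ if there is none, and set
$$w_u=\min(u,b-m).\tag{2.2}$$
The point $u$ is tested with the scores (2.1) in the window $[w_u,w_u+m-1]$, against the last $n$ normal points before $w_u$. Its status is then frozen.

The window (2.2) is the one intended by rules (a) and (b). It starts at $u$, unless it must be moved back to end with the segment. The worst-case delay is unchanged, since rule (b) can already act at time $u+2m$.

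With or without confirmation, $d_u$ denotes the final status of $u$, and
$$R_1^t=\sum_{u\le t}d_u,\qquad FP_1^t=\sum_{u\le t}(1-A_u)d_u,\qquad FDP_1^t=\frac{FP_1^t}{R_1^t\vee1}.$$

## 3. Theoretical results

Section 3.1 gives the convergence theorem. Section 3.2 studies the detector without confirmation, and Section 3.3 compares the hypotheses with those of [1].

### 3.1. Convergence of the FDP

Let $K=4m+2n/(1-\pi)$.

**Theorem 1** (FDP convergence). *Under Definitions 1–3, the ideal BKAD with the confirming update satisfies*
$$\lim_{t\to\infty}FDP_1^t=mFDR_1^m\quad\text{almost surely}.$$
*Moreover, for every $t\ge1$,*
$$\big\|FDP_1^t-mFDR_1^m\big\|_{L^2}\le\frac2\rho\sqrt{\frac Kt}.$$

The same bound then holds for $|FDR_1^t-mFDR_1^m|$, where $FDR_1^t=\mathbb E[FDP_1^t]$. Any control of the mFDR of one window thus passes to the whole series.

The probabilistic part of the proof does not involve breakpoints. For $w\in[u-m+1,u]$, let $D_u(w)$ be the status of $u$ when it is tested with oracle scores in the window $[w,w+m-1]$, against the last $n$ normal points before $w$.

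**Proposition 1** (Averages over arbitrary windows). *Let $w_u\in[u-m+1,u]$ be deterministic. Let $(Y_u,\mu)$ stand either for $(D_u(w_u),\rho)$ or for $((1-A_u)D_u(w_u),q\rho)$. Then $S_t=\sum_{u\le t}(Y_u-\mu)$ satisfies*
$$\mathbb E[S_t^2]\le Kt,\qquad S_t/t\to0\quad\text{almost surely}.$$

Proposition 1 and Theorem 1 are proved in Appendices A.1 and A.2.

By conditioning, the $w_u$ may also be random, provided they are independent of the sequence $(A_v,s_v)$. The conclusion of Theorem 1 therefore holds for every version of the detector whose last update uses exact scores, a calibration set preceding the window, and a window chosen independently of the labels and scores. These are the properties on which the five cases of [1] tacitly rely.

### 3.2. The need to confirm statuses

Let $B=\bigcup_t\hat\tau(t)$ be the set of positions ever reported as breakpoints. Its upper density is $\delta=\limsup_t|B\cap[1,t]|/t$.

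**Theorem 2** (Printed rules). *Under Definitions 1–3, the ideal BKAD without confirmation satisfies, almost surely,*
$$\limsup_{t\to\infty}\big|FDP_1^t-mFDR_1^m\big|\le\frac{(2m+1)\,\delta}{\rho}.$$
*In particular, the FDP converges to $mFDR_1^m$ when $\delta=0$. For the long-window variant, the same holds with $\rho$ and the mFDR taken from a reference test of $m+1$ points.*

The condition $\delta=0$ cannot simply be dropped.

**Proposition 2** (Counterexample). *There is an example satisfying Definitions 1–3, with a single segment, exact scores and the BH threshold, in which the FDP of the ideal BKAD without confirmation almost surely has no limit. The example also works for the long-window variant, if rule (b) is omitted, or if rule (b) is calibrated before its window.*

The proofs are in Appendices A.3 and A.4. In the example, the breakpoint detector briefly reports a false breakpoint at moments when this turns an acceptance into a false positive. Assumption (Segmentation) permits this, because it says nothing about the last $\lambda^*$ positions.

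### 3.3. Discussion of the hypotheses

Apart from $\pi<1$ and $\rho>0$, which make the reference test and its mFDR meaningful, three conditions have been made explicit. Each is used in the proof given in [1, Appendix A.1].

- The scores are iid jointly with the labels (Steps 2 and 4 there). Otherwise the mFDR could depend on the segment.
- Segments have more than $\ell^*$ points (Step 1). On shorter segments, (Score) gives no information.
- The threshold is symmetric (Step 5).

Besides the selection of the window, confirmation removes two smaller defects of Definition 4. Rule (b) may test points that belong to its own calibration set. Rule (a) gives the first points of a segment their last update from a training set too short for (Score).

Finally, Step 4 of [1] treats statuses more than $m+n$ apart as independent. They need not be, since the calibration set skips anomalies and can reach arbitrarily far back. Inequality (A.1) below replaces that claim.

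## 4. Conclusion

The convergence of the FDP rests on two facts. The assumptions determine the final window of each point, and $n$ normal points suffice to renew the calibration set. The first fact can fail when a status depends on a breakpoint that is later withdrawn, and one confirming update restores it. As in [1], the detector studied is ideal: calibration from estimated labels is not covered.

## References

[1] E. Krönert, D. Hattab, A. Celisse, Breakpoint based online anomaly detection, arXiv:2402.03565 (2024).

[2] E. Krönert, A. Celisse, D. Hattab, FDR control for online anomaly detection, arXiv:2312.01969 (2023). Cited as described in [1].

[3] Y. Benjamini, Y. Hochberg, Controlling the false discovery rate: a practical and powerful approach to multiple testing, J. R. Stat. Soc. B 57 (1995) 289–300.

[4] D. Mary, E. Roquain, Semi-supervised multiple testing, Electron. J. Stat. 16 (2022) 4926–4981.

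[5] A. Marandon, L. Lei, D. Mary, E. Roquain, Machine learning meets false discovery rate, arXiv:2208.06685 (2022).

[6] Q. Rebjock, B. Kurt, T. Januschowski, L. Callot, Online false discovery rate control for anomaly detection in time series, NeurIPS 34 (2021).

[7] L. Lu, Y. Huo, H. Ren, Z. Wang, C. Zou, Moving-window FDP-guided adaptive online multiple testing, arXiv:2612.16292 (2026).

[8] J. R. Blum, D. L. Hanson, L. H. Koopmans, On the strong law of large numbers for a class of stochastic processes, Z. Wahrsch. Verw. Gebiete 2 (1963) 1–11.

[9] A. Rajchman, Zaostrzone prawo wielkich liczb, Mathesis Polska 6 (1932).

[10] F. Móricz, SLLN and convergence rates for nearly orthogonal sequences of random variables, Proc. Amer. Math. Soc. 95 (1985) 287–294.

## Appendix A. Proofs

### A.1. Proof of Proposition 1

Let $G$ be the index of the $n$-th normal point, so that $\mathbb E[G]=n/(1-\pi)$.

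**Step 1: A correlation inequality.** Fix $u\le v$. The interval $[u+m,v-m]$, possibly empty, lies after the window of $u$ and before the window of $v$. Let $E$ be the event that it contains at least $n$ normal points.

Let $\mathcal F$ be generated by the pairs $(A_k,s_k)$ with $k<u+m$ and by the labels $A_k$ with $k<w_v$. Both $Y_u$ and $E$ are $\mathcal F$-measurable. On $E$, the calibration points of $v$ are determined by $\mathcal F$ and have indices at least $u+m$. Their scores are thus conditionally iid with law $Q_0$, and independent of the $m$ iid pairs in the window of $v$.

Given $\mathcal F$, on $E$, the test of $v$ is therefore a copy of the reference test. By the symmetry of $\hat\varepsilon$, its $m$ positions contribute equally to $\mathbb E[R^\circ]$ and to $\mathbb E[FP^\circ]$. Hence $\mathbb E[Y_v\mid\mathcal F]=\mu$ on $E$. Since $|Y_u-\mu|$ and $|Y_v-\mu|$ are at most $1$,
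$$\mathbb E[(Y_u-\mu)(Y_v-\mu)]\le\mathbb P(E^c)=\mathbb P(G+2m-1>v-u).\tag{A.1}$$

**Step 2: Summation.** Summing (A.1) gives
$$\mathbb E[S_t^2]\le2t\sum_{j\ge0}\mathbb P(G+2m-1>j)=2t\,(\mathbb E[G]+2m-1)\le Kt.$$
So $\sum_k(S_{k^2}/k^2)^2$ has finite expectation, and $S_{k^2}/k^2\to0$ almost surely. For $k^2\le t<(k+1)^2$ one has $|S_t-S_{k^2}|\le2k$. Thus $S_t/t\to0$ almost surely. ∎

### A.2. Proof of Theorem 1

**Step 1: The final status is $D_u(w_u)$, with $w_u$ deterministic.** At time $t=u+2m$, (Segmentation) says that $\hat\tau(t)$ and $\tau$ agree on $[1,u+m]$. A breakpoint beyond $u+m$ does not affect (2.2). So
$$w_u=\min(u,\tau_{i_u+1}-m),$$
which is deterministic and lies in $[u-m+1,u]$.

The window ends before both $\tau_{i_u+1}$ and $u+m$. Each point $v$ of the window or calibration set thus lies in a true segment $j$ with $\tau_j\le u$. Its training set in (2.1) runs from $\tau_j$ to $\min(\tau_{j+1}-1,u+m)$. Both terms of this minimum are at least $\tau_j+\ell^*$, so (Score) gives $s_{v,t}=s_v$. Hence $d_u=D_u(w_u)$.

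**Step 2: The ratio.** The equality $FP_1^t=FDP_1^t\cdot R_1^t$ can be rewritten as
$$\rho t\,(FDP_1^t-q)=(FP_1^t-q\rho t)-FDP_1^t\cdot(R_1^t-\rho t).\tag{A.2}$$
By Step 1 and Proposition 1, each bracket on the right is $o(t)$ almost surely and has $L^2$ norm at most $\sqrt{Kt}$. Since $0\le FDP_1^t\le1$, both claims follow. ∎

### A.3. Proof of Theorem 2

**Step 1: Points far from $B$.** Suppose that $B\cap[u-m,u+m]=\emptyset$. Then rule (b) never reaches $u$. Rule (a) updates it for the last time at $t=u+m-1$, with the window starting at $u$ and calibration before $u$.

By (Segmentation), $\tau\subset B$. So all true or estimated breakpoints up to $t$ lie before $u-m$, and (Segmentation) then gives $\hat\tau(t)=\tau\cap[1,t]$. Each training set is either a whole segment or contains $X_{\hat b_t},\dots,X_{u-1}$, with $u-1-\hat b_t\ge m$. By (Score), $d_u=D_u(u)$.

**Step 2: The other points.** At most $(2m+1)\,|B\cap[1,t+m]|$ indices $u\le t$ are not covered by Step 1. In the two brackets of (A.2), replace every $d_u$ by $D_u(u)$, keeping the factor $FDP_1^t$ unchanged. Each altered status moves the right-hand side by $|1-A_u-FDP_1^t|\le1$. After the replacement, the right-hand side is $o(t)$ almost surely, by Proposition 1. Dividing by $\rho t$ gives the bound.

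For the long-window variant, take $t=u+m$ in Step 1 and apply Proposition 1 to windows of $m+1$ points. ∎

### A.4. Proof of Proposition 2

Take a single segment, $\pi=1/2$ and $\lambda^*=\ell^*=m=n=2$. Normal observations are uniform on $\{0,1,2,3\}$, anomalies are equal to $4$, and the score of an observation is its value.

The threshold is that of BH at level $0.6$. The $p$-values lie in $\{0,\frac12,1\}$. In a window of two or three points, $0$ is always rejected. The value $\frac12$ is rejected exactly when no $p$-value in the window equals $1$.

**Step 1: A quiet detector.** Let $\hat\tau(t)=\{1\}$ for all $t$. By Appendix A.3 and Proposition 1, $R_1^t/t\to\rho$ and $FP_1^t/t\to q\rho$ almost surely. The reference test rejects every anomaly, so $q<1$.

**Step 2: A detector with false breakpoints.** Call $u$ *marked* if
$$(X_{u-4},\dots,X_{u+1})=(1,3,4,4,2,0).$$
Two such patterns cannot overlap, since $0$ appears only at the end. Let $H=\bigcup_{k\ge0}[4^k,2\cdot4^k-1]$. For each marked $u\in H$, report $\hat\tau(t)=\{1,u+1\}$ at the times $t=u+1$ and $t=u+2$. At all other times, report $\{1\}$. This uses only observed data and satisfies (Segmentation).

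The false breakpoint $u+1$ affects only the updates of $u-1$ and $u$. The point $u-1$ is an anomaly, and both detectors reject it. For the normal point $u$, the outcomes differ.

- With the quiet detector, the last window of $u$ contains $u+1$, and the calibration scores are $\{1,3\}$. Then $p_u=\frac12$ and $p_{u+1}=1$, so $u$ is accepted.
- With the false breakpoint, rule (a) does not reach $u$ after time $u$. The last window of $u$, from rule (a) or (b), therefore consists of $u$ and one or two anomalies. The calibration scores are $\{1,3\}$ or $\{3,2\}$, and in both cases $p_u=\frac12$. So $u$ is rejected.

This holds in every variant listed in the proposition. Compared with the quiet detector, $R_1^t$ and $FP_1^t$ both increase by the number $N_t$ of marked points in $H\cap[1,t]$.

**Step 3: Oscillation.** Apply the strong law of large numbers to each residue class modulo $6$. It shows that the marked points almost surely have density $\kappa=2^{-14}$. Hence $N_t/t$ tends to $\kappa/3$ along $t=4^k$, and to $2\kappa/3$ along $t=2\cdot4^k$. Along these two sequences, $FDP_1^t$ tends to
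$$\frac{q\rho+\kappa/3}{\rho+\kappa/3}\qquad\text{and}\qquad\frac{q\rho+2\kappa/3}{\rho+2\kappa/3}.$$
These limits differ because $q<1$. ∎
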